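# A Short Proof of the Optimal Regret for Blind Network Revenue Management Under Limited Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchi-Levi, Xu, and Zhao determined the optimal regret of a seller who must learn demand with limited inventory and a limited number of price changes. We give a short, self-contained proof of both halves of their theorem, with bounds at least as strong in every parameter. For the upper bound, we explore only within a pessimistic polytope, and the analysis becomes one induction about one optimal solution. For the lower bound, we use instances in which revenue is essentially the smallest of $d+1$ running totals, and the analysis becomes a pigeonhole argument with two cases and no linear programs. The only probabilistic tools we cite are the inequalities of Hoeffding and Doob.

## 1. Introduction

In blind network revenue management (BNRM; Besbes and Zeevi 2012), a seller holds fixed stocks of $d$ resources. In each of $T$ periods she posts one of $K$ price vectors, without knowing the demand it will generate. BNRM is a special case of bandits with knapsacks (BwK; Badanidiyuru et al. 2018). If prices may change freely, the optimal regret is $\widetilde\Theta(\sqrt T)$.

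Simchi-Levi, Xu, and Zhao (2025), henceforth SXZ, considered a seller who may change prices only $s$ times. Their main theorem says that the optimal regret is then $\widetilde\Theta(T^\alpha)$, where

$$
\alpha=\frac1{2-2^{-\nu}},\qquad \nu=\max\left\{0,\left\lfloor\frac{s-d-1}{K-1}\right\rfloor\right\}.
$$

The case $d=0$ is due to Simchi-Levi and Xu (2019, 2023). For $d\ge1$, we know of no proof other than that of SXZ. This paper gives a simpler one.

### 1.1. Contributions

Suppose there are $n$ products and every stock is at least $\underline bT$. Theorems 3 and 4 of SXZ give, respectively, the upper and lower bounds

$$
\max\{c/\underline b,c'\}\sqrt{n^3(d+1)\log[(d+1)KT]}\,(\log T)\,K^{1-\alpha}T^\alpha \tag{1}
$$

and

$$
\min\{c\underline b,c'\}\,(d+1)^{-3}K^{-3/2-\alpha}(\log T)^{-5/2}\,T^\alpha. \tag{2}
$$

The constants in (1) depend on the largest price and consumption coefficient. Those in (2) are numerical.

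We prove both bounds under the same hypotheses, for every finite horizon and switching budget, and for both of their notions of regret. Our upper bound is attained by a modification of their algorithm that still solves only $K+1$ linear programs per epoch. Our lower bound uses their prices and consumption matrix, with different demand distributions. Both bounds come out slightly sharper; see Section 4.3.

### 1.2. Challenges and Approaches

#### 1.2.1. Algorithmic techniques.

We keep the outline of the SXZ algorithm. Its epochs follow the grid of batched bandits (Cesa-Bianchi et al. 2013, Perchet et al. 2016, Gao et al. 2019). In each epoch it averages $K$ mixtures of actions, the $k$-th of which puts as much weight as is allowed on action $k$. This is the balanced exploration of Badanidiyuru et al. (2018), which SXZ implemented by linear programming.

The question is which mixtures to allow. SXZ allow every mixture that *might* be feasible and near-optimal. They must therefore control the estimation error and the excess consumption of every mixture they play, using nested confidence intervals and a monotonicity argument across epochs.

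We allow only mixtures that are *certified* to be feasible and near-optimal. The estimation error then matters at a single point, an optimal mixture $x^*$. Pessimistic cost estimates are standard in safe bandits (e.g., Pacchiano et al. 2021). The observation that pessimism needs data only on the comparator comes from offline reinforcement learning (Jin et al. 2021, Rashidinejad et al. 2021). Here this coverage renews itself: if the data cover $x^*$, then a slightly shrunken copy of $x^*$ is allowed, so the next epoch covers $x^*$ again.

#### 1.2.2. Lower bound techniques.

The strategy is that of Simchi-Levi and Xu (2019, 2023). Each pass through all actions costs $K-1$ switches. A policy that skips an action is punished by improving that action, and a policy that completes too many passes is punished by worsening the action it visits last.

SXZ added $d+1$ nearly identical families of actions, all of which must be used. They also absorbed the fluctuations of demand into the ordinary $\sqrt T$ bandit lower bound. We borrow both ideas. Their proof solves one linear program for each neglected family, tracks a sequence of cover times, and distinguishes five cases, with $\nu=0$ treated separately.

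Our simplification is a change of coordinates. Each action gets $d+1$ *scores*, and revenue is at most $T/2$ plus the smallest total score, up to noise. The cost of neglecting a family can then be read off directly. Improving or worsening an action means replacing its scores by a constant vector, so one lemma measures the loss in both cases. Fixed time windows replace the cover times.

**Roadmap.** Section 2 sets up the model, and Section 3 states two facts about benchmarks. Section 4 presents the algorithm and the two theorems, and Section 5 concludes. Complete proofs are in Appendices A–C.

## 2. Problem Formulation

**BNRM setup.** Write $[K]=\{1,\dots,K\}$. In period $t\in[T]$ the seller chooses an action $z_t\in[K]$, which posts the price vector $p_{z_t}\in[0,p_{\max}]^n$. She then observes a demand vector $Q_t\in[0,1]^n$, drawn independently of the past from an unknown distribution determined by $z_t$. Its coordinates may be dependent.

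The seller earns $p_{z_t}\cdot Q_t$ and consumes $AQ_t$, where $A\in[0,a_{\max}]^{d\times n}$. Resource $i$ has stock $B_i$. A *stock-out* occurs in the first period in which the total consumption of some resource exceeds its stock. Nothing is earned from that period on.

**Regime for regret analysis.** We assume $K\ge2$ and $B_i\ge\underline bT$ for some $\underline b>0$. We take $T\ge2$, since (1) and (2) degenerate at $T=1$. We write

$$
\ell_T=2+\log_2\log_2T\le3\log T.
$$

**Switching constraint.** A switch occurs when $z_{t+1}\ne z_t$. Let $\Phi[s]$ be the set of possibly randomized learning policies that almost surely switch at most $s$ times on every instance. The definition of $\nu$ gives

$$
s\le(\nu+1)(K-1)+d,\qquad\text{and}\qquad s\ge\nu(K-1)+d+1\ \text{ if }\nu\ge1. \tag{3}
$$

**Performance metrics.** A *clairvoyant* policy knows the demand distributions. The regret $R^\phi(T)$ is the supremum, over demand distributions, of the expected revenue of the best clairvoyant policy minus that of $\phi$. The $s$-switch regret $R_s^\phi(T)$ is defined in the same way, with the clairvoyant also limited to $s$ switches. Thus $R_s^\phi(T)\le R^\phi(T)$.

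## 3. Warm-up: Two Benchmarks

Both lemmas of this section are proved in Appendix A.

### 3.1. The Deterministic Linear Program

For the upper bound we change units. Let $b=\min\{1,\underline b/(na_{\max})\}$. Divide revenue by $np_{\max}$, and multiply the stock and consumption of resource $i$ by $bT/B_i$. In each period the reward and the $d$ costs now lie in $[0,1]$, and every stock equals $bT$.

Let $r,c_1,\dots,c_d\in[0,1]^K$ list the mean rewards and mean costs of the actions. Define

$$
J=\max\Big\{r\cdot x:\ x\ge0,\ \ \sum_kx_k\le1,\ \ c_i\cdot x\le b\ \text{ for all }i\in[d]\Big\}. \tag{4}
$$

Fix an optimal vertex $x^*$. It has at most $d+1$ nonzero coordinates. The following bound is standard.

**Lemma 1.** *In these units, every clairvoyant policy has expected reward at most $TJ+1/b$.*

### 3.2. Score Instances

For the lower bound we keep the original units. Put $D=d+1\le n$ and number the products from $0$.

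- Product $0$ has price $1$ and uses no resource.
- Product $i\in[d]$ has price $0$ and uses $2B_i/T$ units of resource $i$ only.
- Any other product has price $0$, uses no resource, and has no demand.

A stock-out therefore occurs when the total demand for some product $i\in[d]$ exceeds $T/2$. As in SXZ, actions are labels that share one price vector. If distinct vectors are desired, multiply the price of product $0$ under each action by a different factor in $[1,2]$ and divide its demand by that factor.

Give each action $k$ a *score vector* $g_k=(g_{0k},\dots,g_{dk})\in[0,\frac14]^D$. In the resulting *score instance*, demands are independent Bernoulli variables with means

$$
q_{0k}=\tfrac12+g_{0k},\qquad q_{ik}=q_{0k}-g_{ik}\quad(i\in[d]). \tag{5}
$$

These means lie in $[\frac14,\frac34]$. By convention, a learning policy repeats its last action after a stock-out. Its *total scores* are $G_i=\sum_{t\le T}g_{i,z_t}$ for $i=0,\dots,d$.

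**Lemma 2.** *Consider a score instance with $T\ge D$. Suppose some fixed action sequence has length $T_0\in[T-d,T]$, makes at most $s$ switches, and has all $D$ total scores equal to $V$. Then every $\phi\in\Phi[s]$ satisfies, on this instance,*

$$
\mathbb E\big[V-\min_iG_i\big]\le R_s^\phi(T)+8\sqrt{DT}.
$$

## 4. Optimal Regret Under Limited Switches

### 4.1. Upper Bounds

#### 4.1.1. Description of the algorithm.

We use the units of Section 3.1 and the parameters

$$
L=2\log[(d+1)KT],\qquad H=\frac{16(d+1)KL}{b},
$$

$$
m=\min\{\nu,\lceil\log_2\log_2T\rceil\},\qquad \beta=\frac1{2-2^{-m}},\qquad \Gamma=H^{1-\beta}T^\beta.
$$

There will be $m+1$ epochs, each losing $O(\Gamma)$ reward. If $T\le3\Gamma$, the policy simply plays one action throughout. Otherwise it sets $T'=T-2\Gamma$, defines

$$
t_l=H(T'/H)^{\beta(2-2^{1-l})}\quad(1\le l\le m+1),\qquad \epsilon_l=\sqrt{H/t_{l-1}}\quad(2\le l\le m+1),
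$$

and runs Algorithm 1.

> **Algorithm 1 (pessimistic exploration).**
>
> **Epoch 1.** For $k=1,\dots,K$, play action $k$ until it has used at least $t_1/K$ periods or at least $bt_1/K$ units of some resource.
>
> **Epochs $l=2,\dots,m+1$.**
>
> 1. Let $N_k$ be the number of plays of action $k$ so far, and let $\hat r_k,\hat c_{ik}$ be its empirical means. With $(\cdot)_+$ denoting the positive part, set
> $$\underline r_k=\Big(\sqrt{\hat r_k}-\sqrt{L/N_k}\Big)_+^2,\qquad \bar c_{ik}=\Big(\sqrt{\hat c_{ik}}+\sqrt{L/N_k}\Big)^2.$$
> 2. Let $S_l$ be the feasible set of (4) with each $c_i$ replaced by $\bar c_i$. Put
> $$J_l=\max_{x\in S_l}\underline r\cdot x,\qquad X_l=\{x\in S_l:\ \underline r\cdot x\ge J_l-4\epsilon_l\}.$$
> 3. If $l\le m$, let $x^{(k)}$ maximize $x_k$ over $X_l$, and put $y^l=\frac1K\sum_kx^{(k)}$. If $l=m+1$, let $y^l$ be a vertex of $S_l$ attaining $J_l$.
> 4. Play each action $k$ for $\lceil(t_l-t_{l-1})y^l_k\rceil$ consecutive periods. Begin with the current action if its number is positive.
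>
> After the last epoch, keep the current action.

The consumption cap in epoch 1 stops an untested action from using a large share of the stock. In later epochs, membership in $S_l$ does this job.

#### 4.1.2. Theoretical guarantees.

**Theorem 1.** *For every BNRM problem as in Section 2 and every $s\ge0$, the policy $\phi$ above belongs to $\Phi[s]$, and*

$$
R_s^\phi(T)\le R^\phi(T)\le 91\,np_{\max}\sqrt{\max\{1,na_{\max}/\underline b\}\,(d+1)\log[(d+1)KT]}\ \ell_T\,K^{1-\alpha}T^\alpha.
$$

The proof is in Appendix B. It shows by induction that each action $k$ has been played at least $t_lx_k^*/(4K)$ times by the end of epoch $l\le m$.

### 4.2. Lower Bounds

**Theorem 2.** *Let $d\ge0$, $K\ge2(d+1)$, $n\ge d+1$, and $0<B_i\le T$ for all $i$. Use the prices and consumption matrix of Section 3.2. For every $s\ge0$ and every $\phi\in\Phi[s]$,*

$$
R^\phi(T)\ge R_s^\phi(T)\ge\frac{2^{-16}\,T^\alpha}{(d+1)^2K^2\ell_T^2}.
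$$

*Proof idea.* Color the actions with $d+1$ colors, and let an action of color $i$ score a small amount in coordinate $i$ only. Mark $\nu+1$ rapidly growing windows at the start of the horizon.

If the policy skips an action during some window, we make that action the best one. Otherwise, at most $d$ switches remain when the policy reaches the last new action of the last window. We set the scores of that action to zero. The remaining switches reach at most $d$ colors, so some total score stays small. In both cases the change is too slight to be detected in time. Appendix C gives the proof.

### 4.3. Implications

**The bounds of SXZ.** Theorem 1 implies (1), because $\ell_T\le3\log T$ and

$$
n\sqrt{\max\{1,na_{\max}/\underline b\}}\le n^{3/2}\max\{1,a_{\max}/\underline b\}.
$$

Theorem 2 implies (2), because $\ell_T\le3\log T$ and $\alpha\ge\frac12$, so that $K^{-2}\ge K^{-3/2-\alpha}$.

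**Bandits with knapsacks.** Algorithm 1 and its analysis use only the observed rewards and costs. Theorem 1 therefore holds for BwK, with $np_{\max}$ and $na_{\max}$ replaced by the largest reward and cost in one period. The instances in Theorem 2 are themselves BwK instances, with rewards in $[0,1]$ and costs in $[0,2]$.

## 5. Concluding Remarks

The two proofs meet at (3). The algorithm needs $\nu$ passes through the actions and $d+1$ further switches. A policy that completes $\nu+1$ passes has at most $d$ switches left, which is one too few.

Two gaps in the original theorem remain. The bounds do not match in $K$ or $d$; for $d=0$, Simchi-Levi and Xu (2023) obtain the sharp dependence on $K$ by finer methods. Also, the lower bound does not cover $K<2(d+1)$.

---

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $y_k$ be the expected number of plays of action $k$ up to and including the stock-out period, or up to $T$ if there is none. Whether a period is reached, and which action it uses, are decided before its demand is drawn. Hence the expected reward is at most $r\cdot y$, while $c_i\cdot y\le bT+1$ and $\sum_ky_k\le T$. So $y/(T+1/b)$ is feasible in (4). Since $J\le1$, we get $r\cdot y\le TJ+1/b$. ∎

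*Proof of Lemma 2.* For any policy, keep drawing demand after a stock-out, and put

$$
Z=\max_{0\le i\le d}\ \max_{t\le T}\ \Big|\sum_{t'\le t}\big(Q_{i,t'}-q_{i,z_{t'}}\big)\Big|.
$$

Each of the $D$ sums is a martingale whose increments have conditional variance at most $\frac14$. Doob's inequality, $\mathbb E\max_tM_t^2\le4\,\mathbb EM_T^2$, gives $\mathbb EZ^2\le DT$. Thus $\mathbb EZ\le\sqrt{DT}$.

*The learner.* Suppose $\phi$ earns revenue in periods $1,\dots,\sigma$. Its revenue is at most $\sum_{t\le\sigma}q_{0,z_t}+Z$. Scores are nonnegative, so (5) bounds this sum by $T/2+G_0$. For each $i\in[d]$, (5) also bounds it by

$$
\sum_{t\le\sigma}q_{i,z_t}+G_i\le T/2+Z+G_i,
$$

because there is no stock-out through period $\sigma$. The expected revenue of $\phi$ is therefore at most $T/2+\mathbb E\min_iG_i+2\sqrt{DT}$.

*The clairvoyant.* Play the given sequence and then keep its last action. Over the first $T_0$ periods, the mean demand is $T_0/2+V$ for product $0$ and $T_0/2\le T/2$ for each product $i\in[d]$.

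If product $i$ causes a stock-out in period $t\le T_0$, its mean demand through $t$ exceeds $T/2-Z$. Its mean demand in periods $t+1,\dots,T_0$ is then at most $Z$. Each period contributes at least $\frac14$, so $T_0-t\le4Z$. Hence at most $4Z+1$ of the first $T_0$ periods are lost, and the revenue is at least $T_0/2+V-5Z-1$.

Subtracting the expected revenues gives

$$
R_s^\phi(T)\ge\mathbb E\big[V-\min_iG_i\big]-7\sqrt{DT}-1-d/2.
$$

Finally, $1+d/2\le D\le\sqrt{DT}$. ∎

## Appendix B. Proof of Theorem 1

We show that the regret, in the units of Section 3.1, is at most $8\ell_T\Gamma$. This is clear if $T\le3\Gamma$, so assume $T>3\Gamma$. Then $m\ge1$ and $T>H$. The definitions, together with $m+1\le\ell_T\le L$, give

$$
\begin{gathered}
H\le\sqrt{HT}\le\Gamma,\qquad H\le t_1\le\dots\le t_{m+1}=T',\\
t_l\epsilon_l=t_1\le\Gamma,\qquad (m+1)K\le KL\le bH/16.
\end{gathered}\tag{6}
$$

We run the algorithm as if there were no stock-outs, and verify in Step 3 that with high probability none occurs during the epochs. The epochs last at most $T'+(m+1)K\le T$ periods in total.

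### B.1. Preliminary Lemma

Draw $T$ independent outcomes for each action in advance, and let its $N$-th play reveal the $N$-th outcome. For $\mu\in\{r,c_1,\dots,c_d\}$, let $\hat\mu_k(N)$ be the corresponding average of the first $N$ outcomes of action $k$. We use the square-root form of the Chernoff bound, which goes back to Okamoto (1959).

**Lemma 3.** *With probability at least $1-1/T$,*

$$
\big|\sqrt{\hat\mu_k(N)}-\sqrt{\mu_k}\big|\le\sqrt{L/N}\qquad\text{for all }\mu,\ k\in[K],\ N\in[T].
$$

*Proof.* Consider the average of $N$ independent $[0,1]$-valued variables with mean $\mu_k$. By Hoeffding (1963, Theorem 1), it is at least a given $v\in[\mu_k,1]$ with probability at most $e^{-N\,\mathrm{kl}(v,\mu_k)}$, and symmetrically for $v\in[0,\mu_k]$. Here $\mathrm{kl}$ is the Bernoulli relative entropy. It dominates the squared Hellinger distance, so $\mathrm{kl}(v,\mu_k)\ge(\sqrt v-\sqrt{\mu_k})^2$. A union bound gives failure probability at most $2(d+1)KTe^{-L}\le1/T$. ∎

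Call this the *clean event*. For nonnegative vectors $v,v',x$, the triangle inequality in the $x$-weighted Euclidean norm says

$$
\big|\sqrt{v\cdot x}-\sqrt{v'\cdot x}\big|^2\le\sum_kx_k\Big(\sqrt{v_k}-\sqrt{v_k'}\Big)^2. \tag{7}
$$

Take $x$ to be the vector $\mathbf N=(N_k)$ of play counts at any moment. On the clean event, the realized total $Y$ of the reward or cost with mean vector $\mu$ then satisfies

$$
\big|\sqrt Y-\sqrt{\mu\cdot\mathbf N}\big|\le\sqrt{KL}\le\tfrac14\sqrt{bH}. \tag{8}
$$

### B.2. Proof of the Upper Bound

**Step 1: Switches.** Epoch 1 makes $K-1$ switches. Each later epoch makes at most $K-1$, including the switch that enters it, since it either begins with the current action or omits it. The last epoch makes at most $d+1$, since a vertex of $S_{m+1}$ has at most $d+1$ nonzero coordinates. By (3), the total is at most $m(K-1)+d+1\le s$.

**Step 2: Induction.** Assume the clean event from now on. We claim that at the end of each epoch $l\le m$,

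$$
N_k\ge\frac{t_lx_k^*}{4K}\qquad\text{for all }k, \tag{9}
$$

and that for $2\le l\le m+1$,

$$
y^l\text{ is feasible in (4)}\qquad\text{and}\qquad r\cdot y^l\ge J-8\epsilon_l. \tag{10}
$$

In epoch 1, (9) is immediate for an action stopped by its time limit. If action $k$ is stopped by resource $i$, then Lemma 3 and (6) give

$$
\sqrt{N_kc_{ik}}\ge\sqrt{bt_1/K}-\sqrt L\ge\tfrac12\sqrt{bt_1/K}.
$$

Square this, multiply by $x_k^*$, and use $c_{ik}x_k^*\le b$ to obtain (9).

Now let $l\ge2$ and suppose (9) holds for epoch $l-1$. Write $\epsilon=\epsilon_l\le1$. On the clean event, $\underline r\le r$ and $\bar c_i\ge c_i$. Hence every point of $S_l$ is feasible in (4), and $J_l\le J$.

The square root of each estimate is within $2\sqrt{L/N_k}$ of the square root of the true mean. Since $x^*$ has at most $d+1$ nonzero coordinates, (9) gives

$$
\sum_kx_k^*\,\frac{4L}{N_k}\le\frac{16(d+1)KL}{t_{l-1}}=b\epsilon^2.
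$$

By (7), $\sqrt{\bar c_i\cdot x^*}\le(1+\epsilon)\sqrt b$ and $\sqrt{\underline r\cdot x^*}\ge\sqrt J-\epsilon$. The first inequality shows that $\tilde x=x^*/(1+\epsilon)^2$ lies in $S_l$. The second gives $\underline r\cdot x^*\ge J-2\epsilon$. Using $(1+\epsilon)^{-2}\ge1-2\epsilon$ and $\underline r\cdot x^*\le1$, we obtain

$$
J-4\epsilon\ \le\ \underline r\cdot\tilde x\ \le\ J_l\ \le\ J.
$$

This chain yields both claims. First, $y^l\in X_l$ by convexity, so $r\cdot y^l\ge J_l-4\epsilon\ge J-8\epsilon$. This proves (10). Second, $\tilde x\in X_l$, so for $l\le m$,

$$
y_k^l\ge\frac{x^{(k)}_k}{K}\ge\frac{\tilde x_k}{K}\ge\frac{x_k^*}{4K}.
$$

Epoch $l$ thus adds at least $(t_l-t_{l-1})x_k^*/(4K)$ plays of action $k$. This proves (9).

**Step 3: Inventory.** Epoch 1 consumes at most $bt_1+K\le\frac{17}{16}bt_1$ of resource $i$. By (8), at its end

$$
c_i\cdot\mathbf N\le\Big(\sqrt{17/16}+1/4\Big)^2bt_1\le\tfrac74bt_1.
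$$

By (10), the later epochs add at most $b(T'-t_1)+mK$ to $c_i\cdot\mathbf N$, including rounding. So at the end of the last epoch, $c_i\cdot\mathbf N\le b(T'+t_1)\le b(T-\Gamma)$. By (8) and (6), the realized consumption is at most

$$
b(T-\Gamma)+\tfrac12b\sqrt{HT}+\tfrac1{16}bH\le bT.
$$

No stock-out occurs during the epochs.

**Step 4: Reward.** By (10) and (6), at the end of the last epoch

$$
r\cdot\mathbf N\ge\sum_{l=2}^{m+1}(t_l-t_{l-1})(J-8\epsilon_l)\ge(T'-t_1)J-8m\Gamma\ge TJ-(8m+3)\Gamma.
$$

By (8), the realized reward is smaller than $r\cdot\mathbf N$ by at most $2\sqrt T\cdot\frac14\sqrt{bH}\le\Gamma/2$. Failure of the clean event costs at most $1$ in expectation. Since $1+1/b\le\Gamma/2$, Lemma 1 bounds the regret by $(8m+4)\Gamma\le8\ell_T\Gamma$.

It remains to bound $\Gamma$. Either $m=\nu$ and $\beta=\alpha$, or $0\le\beta-\alpha\le2^{-m}\le1/\log_2T$. In both cases, using $1-\alpha\le\frac12$,

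$$
\Gamma\le2H^{1-\alpha}T^\alpha\le2\sqrt{H/K}\,K^{1-\alpha}T^\alpha.
$$

Substitute the values of $H$ and $b$, and multiply by $np_{\max}$ to restore the units. The resulting constant is $16\sqrt{32}<91$. ∎

## Appendix C. Proof of Theorem 2

Fix $\phi\in\Phi[s]$ and write $R=R_s^\phi(T)$.

### C.1. Preliminary Lemma

Draw in advance a table containing an independent demand vector for every pair of action and period. In period $t$ the policy reads entry $(z_t,t)$. Its actions, including the repetitions after a stock-out, are a function of this table and its random seed. The function is the same for all demand distributions.

**Lemma 4.** *Let $\mathbb P$ and $\mathbb P'$ be two instances with independent Bernoulli demands that differ only at action $k$. Suppose the means that differ lie in $[\frac14,\frac34]$, and that the mean vectors of action $k$ satisfy $\|q_k-q_k'\|_2^2\le1/(16w)$ for some $w\in[1,T]$. If an event $E$ does not depend on the entries $(k,t)$ with $t>w$, then $\mathbb P'(E)\ge\mathbb P(E)^2/2$.*

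*Proof.* Let $\rho$ be the likelihood ratio of $\mathbb P$ to $\mathbb P'$ on the entries $(k,t)$ with $t\le w$. Then

$$
\mathbb E'\rho^2=\prod_{i:\,q_{ik}\ne q'_{ik}}\left(1+\frac{(q_{ik}-q'_{ik})^2}{q'_{ik}(1-q'_{ik})}\right)^{\lfloor w\rfloor}\le e^{1/3}<2.
$$

By Cauchy–Schwarz, $\mathbb P(E)^2=(\mathbb E'[\rho\mathbf 1_E])^2\le2\,\mathbb P'(E)$. ∎

### C.2. Proof of the Lower Bound

**Step 1: The classical $\sqrt T$ bound.** Let product $0$ have Bernoulli$(\frac12)$ demand under every action, and let no other product have demand. One of the actions $1,2$ is played at most $T/2$ times. So for some $k\in\{1,2\}$, the event that $k$ is played at most $T/2$ times has probability at least $\frac12$.

Raise the mean of action $k$ by $1/(4\sqrt T)$. By Lemma 4 with $w=T$, the event still has probability at least $\frac18$. Comparing with the policy that always plays $k$ gives

$$
R\ge\frac18\cdot\frac T2\cdot\frac1{4\sqrt T}=\frac{\sqrt T}{64}. \tag{11}
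$$

**Step 2: Windows.** Put

$$
u=\Big(\frac T{2D}\Big)^\alpha,\qquad w_j=u^{2-2^{1-j}}\quad(0\le j\le\nu+1).
$$

Then $w_0=1$, $w_{\nu+1}=T/(2D)$, and $w_j=u\sqrt{w_{j-1}}$. Since $u\ge T^\alpha/(2D)$, it suffices to prove

$$
R\ge\frac{2^{-15}\,u}{DK^2\ell_T^2}. \tag{12}
$$

If $u^{2^{-\nu}}<4$, then $u^2=w_{\nu+1}u^{2^{-\nu}}<2T$, and (11) implies (12). So assume $u^{2^{-\nu}}\ge4$. Then $w_j\ge4w_{j-1}$ for all $j\in[\nu+1]$, and in particular $T\ge8D$. Also $4^{2^\nu}\le u\le T$, so $\nu+2\le\ell_T$.

For $j\in[\nu+1]$, let *window $j$* consist of the periods in $[w_{j-1},w_j)$. It has at least $w_j-w_{j-1}-1\ge w_j/2$ periods. Define

$$
\theta_j=\frac1{4\sqrt{Dw_{j-1}}},\qquad \eta=\frac{\theta_{\nu+1}}2,\qquad \delta=\frac{u}{16\sqrt D}.
$$

For every $j$ we have $2\eta\le\theta_j\le\frac14$ and $\theta_jw_j/4=\delta$.

**Step 3: Pigeonhole.** Color the actions with colors $0,\dots,d$, using each color at least twice. This is possible because $K\ge2D$. Let $\mathbb P$ be the score instance in which an action of color $i$ has score $\eta$ in coordinate $i$ and $0$ elsewhere. Consider the following events.

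- $E_{j,k}$: action $k$ is not played in window $j$.
- $F_k$: every action is played in every window, and $k$ is the last action to make its first appearance in window $\nu+1$.

These $K(\nu+2)$ events cover the sample space. So one of them, call it $E$, has $\mathbb P(E)\ge1/(K\ell_T)$. Let $k$ be its action and $j$ its window, with $j=\nu+1$ if $E=F_k$. Define a score instance $\mathbb P'$ by changing only action $k$:

$$
g_k'=\begin{cases}(\theta_j,\dots,\theta_j)&\text{if }E=E_{j,k},\\ (0,\dots,0)&\text{if }E=F_k.\end{cases}
$$

By (5), each of the $D$ means of action $k$ moves by at most $\theta_j$. Hence $\|q_k-q_k'\|_2^2\le1/(16w_{j-1})$.

To decide whether $E$ occurs, run the policy until it first selects $k$ in a period $t\ge w_{j-1}$, or to the end if it never does. This reads no entry $(k,t)$ with $t\ge w_{j-1}$. Lemma 4 therefore gives

$$
\mathbb P'(E)\ge\frac1{2K^2\ell_T^2}. \tag{13}
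$$

**Step 4: The loss on $E$.** We show that $\mathbb P'$ has an action sequence as in Lemma 2, whose value $V$ satisfies, almost surely,

$$
V-\min_iG_i\ge\delta\,\mathbf 1_E. \tag{14}
$$

*Case $E=E_{j,k}$.* Playing $k$ for $T$ periods gives $V=\theta_jT$. Every other action scores at most $\eta\le\theta_j/2$ in coordinate $0$. Hence

$$
V-\min_iG_i\ge V-G_0\ge\frac{\theta_j}2\,\#\{t:z_t\ne k\}.
$$

This is always nonnegative, and on $E$ it is at least $\theta_jw_j/4=\delta$.

*Case $E=F_k$.* Choose one action of each color, avoiding $k$, and play each for $\lfloor T/D\rfloor$ consecutive periods. This gives $V=\eta\lfloor T/D\rfloor$ with $d$ switches. The budget allows this, because $\mathbb P(F_k)>0$ forces $s\ge K-1\ge d$. The learner uses some color at most $\lfloor T/D\rfloor$ times, so $\min_iG_i\le V$ always.

On $F_k$, let $\tau<w_{\nu+1}$ be the first period of window $\nu+1$ in which $k$ is played. By then the learner has switched at least $K-1$ times inside each of the $\nu+1$ windows. By (3), at most $d$ switches remain. So from $\tau$ on it plays at most $d$ actions other than $k$, and these miss some color $i$. Since $g_k'=0$, we get $G_i\le\eta w_{\nu+1}$. As $\lfloor T/D\rfloor\ge2w_{\nu+1}-1$,

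$$
V-G_i\ge\eta(w_{\nu+1}-1)\ge\eta w_{\nu+1}/2=\delta.
$$

This proves (14) in both cases.

**Step 5: Conclusion.** By (13), (14), Lemma 2, and (11),

$$
\frac{u}{32\sqrt D\,K^2\ell_T^2}\le\delta\,\mathbb P'(E)\le R+8\sqrt{DT}\le513\sqrt D\,R.
$$

Since $32\cdot513<2^{15}$, this proves (12). ∎
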